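# Evolved Quantum Boltzmann Machines with Hidden Qubits Are Universal at Every Finite Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolved quantum Boltzmann machine is a thermal state of a Hamiltonian $G$ that has been evolved under a second, time-independent Hamiltonian $H$. We determine the expressive power of this ansatz, with hidden qubits allowed, when $G$ has no interactions and the temperature is an arbitrary finite constant. First, every state prepared by a polynomial-size circuit is, to inverse-polynomial error, a marginal of such a machine on a line of qubits, with nearest-neighbor couplings and polynomial evolution time. Second, the output distribution of a geometrically local circuit of depth $d$ in $D$ dimensions is obtained from a machine in $D+2$ dimensions, evolved for time $d$ times a polylogarithmic factor, by measuring and decoding small blocks. Here the couplings come from a fixed finite set. One can even use a single periodic Hamiltonian on a half-space for all circuits, and encode the circuit in the single-qubit fields of $G$. The second result uses the threshold theorem for local noise: we construct a closed thermal system that supplies its own control pulses and fresh qubits, with an arbitrarily small constant noise strength. Thus, given accurately fabricated static couplings, universal quantum computation requires neither a cold initial state nor external control.

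## I. Introduction

### A. Motivation

A quantum Boltzmann machine is a parameterized thermal state $\rho(\theta)\propto e^{-G(\theta)}$ [2]. Such states can be hard to prepare, and the standard tractable cases are rather simple. For bounded-degree Hamiltonians, they are unentangled at high temperature [3]. In one dimension, they are mixtures of constant-depth states at every fixed temperature [4].

Minervini, Patel, and Wilde [1] proposed a way around this tension. Their *evolved quantum Boltzmann machine* is the state

$$
\omega(\theta,\phi)=e^{-iH(\phi)}\rho(\theta)e^{iH(\phi)} .
$$

They suggested choosing an easy thermal state and recovering expressivity through the real-time evolution. They left open how much can be gained in this way, and how the gain depends on the two Hamiltonians.

The question is not settled by the known universality of time-independent Hamiltonians [5–10]. Those constructions start from a carefully prepared pure state, which holds a clock, a program, or a collection of wave packets. In a product thermal state at fixed temperature, any prescribed configuration has exponentially small probability. Algorithmic cooling [11] extracts nearly pure qubits from thermal ones, but it is itself a circuit, and running it requires a clock or external control. The ansatz provides neither.

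Thus the expressivity question of [1] is also a basic question about computation. Can a closed system with static local couplings compute reliably if every one of its qubits, including those that keep time, starts out hot?

### B. Main results

We show that it can. Throughout, we take

$$
G(\theta)=-\sum_{x=1}^N\theta_xZ_x,\qquad 
\rho(\theta)=\bigotimes_{x=1}^N\frac{I+\tanh(\theta_x)Z}{2},\qquad 
\omega=e^{-itH}\rho(\theta)e^{itH}. \tag{1}
$$

Here $H(\phi)=tH$, and the local terms of $H$ have norm at most one. We require $|\theta_x|\le\beta$, where $\beta>0$ is arbitrary. We write $p=\tanh\beta$ and denote by $\rho_\beta$ the state with every $\theta_x=\beta$. Qubits that are not part of the output are called hidden.

Our first result, Theorem 1, is that the states (1) are universal already on a line of qubits with nearest-neighbor couplings. Our second result, Theorem 5, removes the polynomial slowdown for sampling tasks. Together with Hamiltonian simulation, it shows that evolution time and circuit depth are equivalent resources, up to polylogarithmic factors and a change of lattice dimension (Corollary 10). Table I summarizes these findings.

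| | Theorem 1 | Theorem 5 |
|---|---|---|
| Target | Circuit of size $S$ on $n$ qubits | Depth-$d$ circuit on $n$ qubits in $D$ dimensions |
| Hamiltonian | Nearest neighbor, on a line | Finite range, in $D+2$ dimensions |
| Evolution time | $\operatorname{poly}(n,S,1/p,1/\varepsilon)$ | $d\operatorname{polylog}(nd/\varepsilon)$ |
| Number of qubits | $\operatorname{poly}(n,S,1/p,1/\varepsilon)$ | $nd^2\operatorname{polylog}(nd/\varepsilon)$ |
| Output | The quantum state | Samples, after blockwise decoding |

*Table I. Summary of the two constructions for error $\varepsilon$. The constants in the last column depend on $\beta$ and $D$.*

Several earlier works are closely related. Margolus [6] and Lloyd and Terhal [10] studied parallel Hamiltonian computers with local clocks. Mooney et al. [12] removed time dependence without changing the running time, using polylogarithmically many specially prepared clock qubits per site. The quantum refrigerator [13] obtains fresh qubits from noise but assumes externally applied gates. The autonomous processor of [14] is an open system. Two recent works show that the dynamics of quantum impurity models is universal [15, 16], and the latter obtains hardness from a thermal initial state by means of algorithmic cooling and a time-dependent Hamiltonian. Our one-dimensional machine is also of impurity type. We know of no earlier construction that reaches fidelity close to one with a static, geometrically local Hamiltonian when all qubits start at a fixed temperature.

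The mechanism behind both results is motional narrowing. A system that is weakly coupled to a rapidly fluctuating observable responds mainly to its mean, as in density-matrix exponentiation [17]. We design free-fermion chains whose boundary observable has a prescribed time-dependent mean, although the chain starts in a thermal state. The main technical step is to convert the fluctuations, which are not small in operator norm, into local noise of small strength.

### C. Paper organization

Section II treats universality on a line. Section III gives the construction that preserves circuit depth. Section IV presents applications, and Section V concludes. The three propositions on which the theorems rest are proved in the appendices.

## II. Universality on a line of qubits

**Theorem 1.** *Let $\beta>0$ and $\varepsilon\in(0,1)$, and let $U$ be a circuit of $S$ two-qubit gates on $n$ qubits. There exist $N,t\le\operatorname{poly}(n,S,1/p,1/\varepsilon)$, a vector $\theta$, and a Hamiltonian*

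$$
H=\sum_{x=1}^{N-1}H_{x,x+1},\qquad \|H_{x,x+1}\|\le1,
$$

*such that the marginal of $\omega$ on the last $n$ qubits is within trace distance $\varepsilon$ of $U|0^n\rangle$. Either of the following can be arranged:*

*(a) $\theta_x=\beta$ for all $x$.*

*(b) $N$, $t$, and $H$ depend only on $(n,S,\beta,\varepsilon)$, and $\theta_x\in\{\beta,-\beta\}$.*

*A description of the machine can be computed classically in polynomial time.*

The chain consists of a tape, which generates a control field, and a processor, which is steered by that field. We describe them in turn.

### A. A thermal tape as a control field

The tape consists of qubits $0,\dots,L$, coupled as in the perfect state transfer chain of [18]:

$$
H_{\rm tape}=\frac14\sum_{x=1}^L\sqrt{x(L+1-x)}\,\bigl(X_{x-1}X_x+Y_{x-1}Y_x\bigr).
$$

In the Heisenberg picture, the observable $Z_0$ travels along the tape and reads the local average of the initial polarizations.

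**Proposition 2.** *Let $H_0$ be a Hamiltonian of a system containing a qubit $A$. Let $g>0$, and let $F:[0,1]\to[-1,1]$ be 1-Lipschitz. Let $V$ be the propagator of $H_0+gpF(s)Z_A$ over $s\in[0,1]$.*

*For every $L\geq1$, there are efficiently computable signs $\sigma_0,\dots,\sigma_L$ with the following property. Prepare the tape with fields $\theta_x=\sigma_x\beta$ and the system in any state $\tau$. Evolve for unit time under*

$$
H_{\rm tape}+gZ_0Z_A+H_0. \tag{2}
$$

*For every integer $J\ge1$, the trace distance between the resulting state of the system and $V\tau V^\dagger$ is at most*

$$
\frac{(g+\|H_0\|)^2}{J}+CJgL^{-1/4}, \tag{3}
$$

*where $C$ is an absolute constant.*

**Proof.** See Appendix A. ∎

### B. Computing with one control field

Control at one end of a free-fermion chain can be efficiently universal [19, 20]. We need a version with a single field acting on the outermost qubit.

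**Proposition 3.** *For all $m$, $S$, and $\varepsilon$, there exist a number $B\le\operatorname{poly}(m,S,1/\varepsilon)$ and a nearest-neighbor Hamiltonian $H_0$ on a chain $A,1,\dots,m$, with $\|H_0\|\le B$, such that the following holds. For every circuit $W$ of at most $S$ two-qubit gates on these qubits, there is an efficiently computable $B$-Lipschitz function $f:[0,1]\to[-B,B]$ for which the propagator $V$ of $H_0+f(s)Z_A$ satisfies*

$$
\tfrac12\bigl\|V\rho_\beta V^\dagger-W\rho_\beta W^\dagger\bigr\|_1\le\varepsilon .
$$

**Proof.** See Appendix B. ∎

We also use the following standard form of algorithmic cooling [11], which needs no clean ancillas.

**Lemma 4.** *For $\delta\in(0,1/2)$, there is a reversible circuit of $O(r)$ three-bit gates on $r\le\operatorname{poly}(1/p,\log(1/\delta))$ bits that, on input $\rho_\beta$, leaves the first bit equal to zero with probability at least $1-\delta$.*

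**Proof.** The permutation that exchanges $011$ and $100$ writes the majority of three bits into the first. Apply it recursively to $r=3^k$ independent bits. One level maps the polarization $q$ to $(3q-q^3)/2$, which is at least $11q/8$ for $q\le1/2$. It maps the error probability $e=(1-q)/2$ to at most $3e^2$. Once $q\ge1/2$, we have $3e\le3/4$, and this quantity is squared, or better, at each level. Hence $k=O(1+\log(1/p)+\log\log(2/\delta))$ suffices. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $\delta=\varepsilon/(3n)$, and set $m=nr$. Let $W$ cool $n$ disjoint blocks, move the cooled qubits to the last $n$ positions, and apply $U$. Apply Proposition 3 to $W$, with error $\varepsilon/3$.

Next apply Proposition 2 with $F=f/B$ and $g=B/p$. Choose $J=\lceil6(g+B)^2/\varepsilon\rceil$, and then choose $L$ so that the second term of (3) is at most $\varepsilon/6$. All parameters are polynomially bounded, and the total error is at most $\varepsilon$.

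Order the qubits as $L,\dots,0,A,1,\dots,m$. The Hamiltonian (2) is then a sum of nearest-neighbor terms. Write it as $tH$, where $t$ is the largest norm of a term. Only the signs $\sigma_x$ depend on $U$, which proves (b).

For (a), conjugate each tape qubit with $\sigma_x=-1$ by $X$. This turns the initial state into $\rho_\beta$, changes some signs in $H$, and leaves the output marginal unchanged. ∎

## III. Evolution time versus circuit depth

In Theorem 1, errors are suppressed by making the processor polynomially slower than the tape. We now keep every ratio of energy scales constant and suppress errors by fault tolerance.

We call a circuit *$D$-dimensional* if its qubits form a $D$-dimensional grid and each gate acts on one qubit or on two qubits at bounded distance. Its output distribution is obtained from the input $|0^n\rangle$ by measuring in the computational basis.

**Theorem 5.** *Fix $\beta>0$ and $D\ge1$. For every $D$-dimensional circuit of depth $d$ on $n$ qubits and every $\varepsilon\in(0,1/2)$, there is a machine (1) on a box in $\mathbb Z^{D+2}$ with*

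$$
t\le d\operatorname{polylog}(nd/\varepsilon),\qquad N\le nd^2\operatorname{polylog}(nd/\varepsilon),
$$

*that has the following properties.*

1. *The Hamiltonian $H$ is a sum of Pauli strings of weight at most six and bounded diameter. Their coefficients belong to a fixed finite subset of $[-1,1]$.*
2. *There are $n$ disjoint blocks of polylogarithmic diameter such that measuring them in the computational basis, and applying a classical circuit of polylogarithmic size to each, reproduces the output distribution within total variation distance $\varepsilon$.*

*Either of the following can be arranged:*

*(a) $\theta_x=\beta$ for all $x$.*

*(b) $H$ is the restriction to the box of one Hamiltonian on a half-space, which is independent of the circuit and periodic apart from a periodic boundary layer. The fields $\theta_x$ belong to a fixed finite subset of $[-\beta,\beta]$.*

### A. Local noise and the threshold theorem

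We consider circuits that also contain resets. A reset discards a qubit into an environment and replaces it with $|0\rangle$. A *location* is a gate, a reset, or an idle step of one qubit.

**Definition 6** (following [23]). A vector $\Psi$, on the output qubits and an environment, is an *execution of a circuit with local noise of strength $\eta$* if $\Psi=\sum_F\Psi_F$, where $F$ runs over sets of locations and the following conditions hold.

1. Each $\Psi_F$ is a sum of vectors obtained by running the layers in order. In each layer, the locations outside $F$ are performed exactly, while an arbitrary operator acts on the environment and on the qubits of the locations in $F$.
2. For every set $\mathcal S$ of locations,
$$
\Bigl\|\sum_{F\supseteq\mathcal S}\Psi_F\Bigr\|\le\eta^{|\mathcal S|}.
$$

We use the following known result. It is the threshold theorem for local non-Markovian noise [23, 24], applied with the measurement-free, geometrically local gadgets of [21, 22] and after approximating the gates by a finite universal set.

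**Theorem 7** (threshold theorem). *For each $D$, there exist $\eta_0>0$ and a finite gate set with the following property. Every $D$-dimensional circuit of depth $d$ on $n$ qubits can be converted into a $D$-dimensional circuit of resets and gates from this set, beginning with a layer of resets, whose width and depth are larger by a factor $\operatorname{polylog}(nd/\varepsilon)$. For every execution with local noise of strength $\eta_0$, measuring and decoding the output blocks as in Theorem 5 reproduces the original output distribution within $\varepsilon$.*

### B. Executing a circuit without external control

We lay out the layers of a circuit as successive rows of a processor. A periodic pulse sequence applies each layer to its own row and then moves the contents of every row forward by one step. In this way, periodic pulses suffice to run an arbitrary circuit.

Each Fourier component of each pulse is supplied by a *wire*, a free-fermion chain that extends away from the processor. An exact internal symmetry makes its polarization precess without damping, while its boundary fluctuations decorrelate quickly. Wires without precession supply fresh thermal qubits for the resets.

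**Proposition 8.** *Fix $\beta>0$, $\eta\in(0,1)$, $D$, and a finite set of gates of bounded range. Consider a $D$-dimensional circuit of these gates and resets, of width $n'$ and depth $d'$, that begins with a layer of resets.*

*There is a Hamiltonian as in item 1 of Theorem 5, of either form (a) or form (b), acting on $O(n'd')$ processor qubits and $O(n'd')$ semi-infinite wires. At a time $t=O(d')$, a purification of the evolved thermal state is an execution of the circuit with local noise of strength $\eta$.*

**Proof.** See Appendix C. ∎

**Proof of Theorem 5.** Apply Theorem 7 with error $\varepsilon/2$, and then Proposition 8 with $\eta=\eta_0$. As shown in Appendix C.5, cutting each wire after $O(d'+\log(n'd'/\varepsilon))$ sites changes the state of the processor by at most $\varepsilon/2$. This gives the stated bounds on $t$ and $N$. ∎

## IV. Applications

### A. Ground-state energy estimation

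Suppose that a polynomial-size circuit prepares a state of energy $E$ for an observable $O$. By Theorem 1, a one-dimensional machine with no interactions in $G$ reaches energy at most $E+2\varepsilon\|O\|$ on its visible qubits. Moreover, evaluating the objective function of [1] is as hard as quantum computation, even for one qubit and at constant precision.

**Corollary 9.** *Fix a rational $\beta>0$. Given a nearest-neighbor Hamiltonian on a line of $N$ qubits, with terms of norm at most one, and a time $t$ in unary, let $\omega=e^{-itH}\rho_\beta e^{itH}$. The promise problem of deciding whether $\operatorname{Tr}[Z_N\omega]\ge0.9$ or $\operatorname{Tr}[Z_N\omega]\le-0.9$ is BQP-complete.*

**Proof.** Containment follows from Hamiltonian simulation. For hardness, apply Theorem 1(a) with $\varepsilon=0.01$ to a circuit that writes its answer on the last qubit with error at most $0.01$. Round $t$ up to an integer and rescale $H$ accordingly. ∎

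### B. Generative modeling

**Corollary 10.** *Fix $\beta>0$, and let $1\le d(n)\le\operatorname{poly}(n)$. For a family of distributions on $n$ bits, the following are equivalent, with sampling required to every inverse-polynomial error.*

1. *In some fixed dimension, the family is sampled by geometrically local circuits with $\operatorname{poly}(n)$ qubits and depth $d(n)\operatorname{polylog}(n)$.*
2. *In some fixed dimension, the family is sampled by evolving $\rho_\beta$ on $\operatorname{poly}(n)$ qubits, under a static finite-range Hamiltonian with bounded terms, for time $d(n)\operatorname{polylog}(n)$, and then measuring and decoding blocks as in Theorem 5.*

**Proof.** The first statement implies the second by Theorem 5. Conversely, a purification of $\rho_\beta$ can be prepared in constant depth. Evolution for time $t\ge1$ on an $N$-site lattice is approximated within $\varepsilon$ by a geometrically local circuit of depth $t\operatorname{polylog}(Nt/\varepsilon)$ [26]. The blocks can then be decoded in parallel in polylogarithmic depth, using an extra lattice direction for workspace. ∎

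## V. Conclusion

### A. Summary and discussion

With hidden qubits, the strategy proposed in [1] loses no expressive power relative to quantum circuits, up to polynomial overhead. This remains true when the thermal state is a product state at an arbitrarily high fixed temperature. For sampling with geometrically local circuits, the overhead in time is only polylogarithmic. Theorem 5 also provides a closed Hamiltonian model of fault-tolerant computation in which the controller and the entropy sink are included and start in a thermal state.

These results have limitations. They concern expressivity and give no guarantee that gradient descent finds the parameters. The polynomials and constants are large. We assume that the couplings are fabricated accurately, although inverse-polynomial precision suffices by Duhamel's formula. Finally, the fast construction produces encoded output.

### B. Future directions

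It remains open whether unencoded quantum states can be prepared with polylogarithmic overhead in time, and whether the two additional dimensions in Theorem 5 are necessary. Another question is whether such a machine can tolerate constant disorder in all of its couplings. Disorder would detune our wires, so that some form of self-synchronization appears to be needed.

## References

[1] M. Minervini, D. Patel, and M. M. Wilde, Evolved quantum Boltzmann machines, arXiv:2501.03367.

[2] M. H. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy, and R. Melko, Phys. Rev. X **8**, 021050 (2018).

[3] A. Bakshi, A. Liu, A. Moitra, and E. Tang, High-temperature Gibbs states are unentangled and efficiently preparable, arXiv:2403.16850.

[4] S. Pilatowsky-Cameo, G. Styliaris, A. Bakshi, and D. Malz, One-dimensional quantum Gibbs states in constant circuit depth, arXiv:2609.35973.

[5] R. P. Feynman, Quantum mechanical computers, Optics News **11**(2), 11 (1985).

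[6] N. Margolus, Parallel quantum computation, in *Complexity, Entropy, and the Physics of Information* (Addison-Wesley, 1990).

[7] K. G. H. Vollbrecht and J. I. Cirac, Phys. Rev. Lett. **100**, 010501 (2008).

[8] D. Nagaj and P. Wocjan, Phys. Rev. A **78**, 032311 (2008).

[9] A. M. Childs, D. Gosset, and Z. Webb, Science **339**, 791 (2013).

[10] S. Lloyd and B. M. Terhal, New J. Phys. **18**, 023042 (2016).

[11] L. J. Schulman and U. V. Vazirani, Molecular scale heat engines and scalable quantum computation, Proc. STOC (1999).

[12] T. C. Mooney et al., Time independence does not limit information flow. II. The case with ancillas, preprint (2025).

[13] M. Ben-Or, D. Gottesman, and A. Hassidim, Quantum refrigerator, arXiv:1301.1995.

[14] F. Meier, M. Huber, P. Erker, and J. Xuereb, Autonomous quantum processing unit, arXiv:2402.00111.

[15] S. Arunachalam, S. Bravyi, A. Chowdhury, A. Dutt, A. Gheorghiu, and Z. Li, Quantum impurity models: easy at equilibrium, universal in motion, arXiv:2610.02130.

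[16] J. Jiang, N. Ju, O. Parekh, C. Rayudu, and A. Zhao, Polynomial-time classical and quantum simulation of quantum impurity models, arXiv:2610.02167.

[17] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[18] M. Christandl, N. Datta, A. Ekert, and A. J. Landahl, Phys. Rev. Lett. **92**, 187902 (2004).

[19] D. Burgarth et al., Phys. Rev. A **81**, 040303(R) (2010).

[20] A. Kay and P. J. Pemberton-Ross, Phys. Rev. A **81**, 010301(R) (2010).

[21] D. Aharonov and M. Ben-Or, SIAM J. Comput. **38**, 1207 (2008).

[22] D. Gottesman, J. Mod. Opt. **47**, 333 (2000).

[23] P. Aliferis, D. Gottesman, and J. Preskill, Quantum Inf. Comput. **6**, 97 (2006).

[24] B. M. Terhal and G. Burkard, Phys. Rev. A **71**, 012336 (2005).

[25] D. Aharonov, A. Kitaev, and J. Preskill, Phys. Rev. Lett. **96**, 050504 (2006).

[26] J. Haah, M. B. Hastings, R. Kothari, and G. H. Low, Quantum algorithm for simulating real time evolution of lattice Hamiltonians, Proc. FOCS (2018).

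[27] V. Jurdjevic and H. J. Sussmann, J. Differential Equations **12**, 313 (1972).

## Appendix A: Proof of Proposition 2

Under the Jordan–Wigner transformation, the tape is a free-fermion chain. Its one-particle Hamiltonian $h$ is the $x$ component of a spin $L/2$. Let $e_s=e^{ihs}e_0$, where $e_0$ is the mode at site zero. Then

$$
Z_0(s)=I-2c^\dagger(e_s)c(e_s).
$$

Since $e_s$ is a spin coherent state, we have

$$
|e_s(x)|^2=\binom Lx q^x(1-q)^{L-x},\qquad q=\sin^2\frac s2,\qquad 
|\langle e_s,e_{s'}\rangle|^2=\cos^{2L}\frac{s-s'}2. \tag{A1}
$$

### 1. The mean signal

Extend $F$ by a constant to $[0,\pi]$, and set $s_x=2\arcsin\sqrt{x/L}$. Choose the signs successively so that

$$
\Bigl|\sum_{x\le y}\bigl(\sigma_x-F(s_x)\bigr)\Bigr|\le1\qquad\text{for all }y.
$$

This is possible because any number in $[-2,2]$ can be moved into $[-1,1]$ by adding $1$ or $-1$. The binomial weights are unimodal, so that summation by parts gives, for $s\in(0,1]$,

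$$
\Bigl|\sum_x\bigl(\sigma_x-F(s_x)\bigr)|e_s(x)|^2\Bigr|
\le2\max_x|e_s(x)|^2\le\min\Bigl\{2,\frac{C}{s\sqrt L}\Bigr\}.
$$

We also have $|s_x-s|\le\pi|x/L-q|^{1/2}$. The binomial average of the right-hand side is at most $\pi(4L)^{-1/4}$. Since $\langle Z_0(s)\rangle=p\sum_x\sigma_x|e_s(x)|^2$, it follows that

$$
\int_0^1\bigl|\langle Z_0(s)\rangle-pF(s)\bigr|\,ds=O(L^{-1/4}). \tag{A2}
$$

### 2. The fluctuations

In a diagonal product state with occupations $\nu_x$, a Hermitian matrix $k$ satisfies

$$
\operatorname{Var}\Bigl(\sum_{x,y}k_{xy}c_x^\dagger c_y\Bigr)=\sum_{x,y}|k_{xy}|^2\nu_x(1-\nu_y)\le\operatorname{Tr}k^2 .
$$

Take $k=\int_I|e_s\rangle\langle e_s|\,ds$ for an interval $I\subseteq[0,1]$. By (A1),

$$
\operatorname{Tr}k^2\le\int_{\mathbb R}e^{-Lu^2/4}\,du=2\sqrt{\pi/L}.
$$

Let $\Omega$ purify the tape. Combining this bound with (A2) gives

$$
\Bigl\|\int_I\bigl(Z_0(s)-pF(s)\bigr)\,ds\;\Omega\Bigr\|\le CL^{-1/4}. \tag{A3}
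$$

### 3. Comparing the propagators

Divide $[0,1]$ into $J$ equal intervals $I_j$. Let $U_j$ and $V_j$ be the propagators over $I_j$ of $H_0+gZ_0(s)Z_A$ and $H_0+gpF(s)Z_A$, respectively. Expanding both to first order gives

$$
\Bigl\|U_j-V_j+ig\int_{I_j}\bigl(Z_0(s)-pF(s)\bigr)\,ds\otimes Z_A\Bigr\|\le\frac{(g+\|H_0\|)^2}{J^2}. \tag{A4}
$$

Now use the identity

$$
U_J\cdots U_1-V_J\cdots V_1=\sum_jU_J\cdots U_{j+1}(U_j-V_j)V_{j-1}\cdots V_1 .
$$

Apply it to $\Omega\otimes\psi$, where $\psi$ purifies $\tau$. The operators $V_j$ do not act on the tape, so that (A3) and (A4) bound every summand. The resulting distance between vectors is at most (3), and it bounds the trace distance between the marginals. ∎

## Appendix B: Proof of Proposition 3

### 1. Three elementary moves

Use the Jordan–Wigner order $A,1,\dots,m$, with site modes $e_A,e_1,\dots,e_m$. Let $h$ be the $m\times m$ real tridiagonal matrix whose spectral measure at $e_1$ is uniform on

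$$
\{k+\tfrac14:k=0,\dots,m-1\}.
$$

It is obtained by orthonormalizing the monomials with respect to this measure. With $n_1=(I-Z_1)/2$, define

$$
H_{\rm mem}=\sum_{x,y=1}^mh_{xy}c_x^\dagger c_y,\qquad K=X_A(X_1+n_1).
$$

Both are nearest-neighbor Hamiltonians, and $\|H_{\rm mem}\|\le m^2$. The *elementary moves* are $e^{-iaZ_A}$, $e^{-iaK}$, and $e^{-iaH_{\rm mem}}$, with $|a|$ bounded by a constant. Since $e^{-8\pi iH_{\rm mem}}=I$, we may take $a\ge0$ in the last one. We ignore global phases.

The unitary $e^{-2\pi iH_{\rm mem}}$ rotates each of the qubits $1,\dots,m$ by a quarter turn about $Z$. Conjugating by its powers makes the generators $X_A(n_1\pm X_1)$ and $X_A(n_1\pm Y_1)$ available.

Their span contains $X_AX_1$, $X_AY_1$, and $X_An_1$. Commutators of these give $Z_1$ and $Y_1$, and hence all rotations of qubit 1. We then obtain $X_AZ_1$, and therefore $X_A$. Together with $Z_A$, these operators generate $\mathfrak{su}(4)$.

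If finitely many elements generate the Lie algebra of a compact connected group, then every group element is a product of boundedly many of their exponentials, with bounded parameters [27]. Thus every gate on $(A,1)$ is a product of $O(1)$ elementary moves. A grid search finds the parameters to inverse-polynomial precision in polynomial time.

### 2. Gates on the whole chain

For $u\in U(m+1)$, let $\Gamma(u)$ be the corresponding number-conserving Gaussian unitary. The vectors $v_j=e^{-2\pi ijh/m}e_1$, for $0\le j<m$, are orthonormal, because

$$
\langle v_j,v_l\rangle=\frac1m\sum_{k=0}^{m-1}e^{2\pi i(j-l)(k+1/4)/m}=\delta_{jl}.
$$

Conjugating a gate on $(A,1)$ by $e^{-2\pi ijH_{\rm mem}/m}$ therefore implements $\Gamma(u)$ for any $u$ that acts only on the span of $e_A$ and $v_j$. By Givens elimination, with $e_A$ as an intermediate mode, $O(m^2)$ such operations implement an arbitrary $\Gamma(u)$.

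The swap of two adjacent qubits is the same polynomial in their fermionic operators for every adjacent pair:

$$
\operatorname{SWAP}_{a,b}=I-n_a-n_b+2n_an_b+c_a^\dagger c_b+c_b^\dagger c_a .
$$

Choose $u$ with $ue_A=e_x$ and $ue_1=e_{x+1}$. Conjugation by $\Gamma(u)$ turns $\operatorname{SWAP}_{A,1}$ into $\operatorname{SWAP}_{x,x+1}$. Adjacent swaps and arbitrary gates on $(A,1)$ implement every two-qubit gate. Hence $W$ is a product of $Q=O(Sm^3)$ elementary moves.

### 3. Implementing the moves

Use the static Hamiltonian $H'=K+\delta H_{\rm mem}$ with $\delta m^2\le1$, and first allow instantaneous rotations about $Z_A$. Observe that

$$
Z_AH'Z_A=-K+\delta H_{\rm mem}.
$$

Waiting for time $|a|$, between two $Z_A$ pulses if $a<0$, implements $e^{-iaK}$ with error $O(\delta m^2)$.

To implement $e^{-iaH_{\rm mem}}$, wait for time $a/\delta$, divided into an even number of equal steps of length at most $\Delta$, and apply $Z_A$ after each step. This echo sequence cancels $K$ to first order, leaving an error $O(\Delta)$ per unit time.

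Finally, replace each instantaneous rotation by a triangular pulse of width $w$, at a cost $O(w)$ per pulse. The total waiting time is $T=O(Q/\delta)$, and the total error is

$$
O\bigl(Q\delta m^2+T\Delta+(Q+T/\Delta)w\bigr).
$$

Choose $\delta$, $\Delta$, and $w$, in this order, inverse-polynomially small.

To make the total duration independent of $W$, begin with an extra echo sequence of suitable length. It implements an evolution under $H_{\rm mem}$, which commutes with $\rho_\beta$. Rescaling time to $[0,1]$ now gives $H_0$ and $f$, with polynomially bounded norms and Lipschitz constant. ∎

## Appendix C: Proof of Proposition 8

We measure time in units of one period of the pulse sequence. All couplings will be constants, so that dividing the Hamiltonian by the largest of them gives the normalization in (1).

### 1. Thermal wires

A wire has sites $j=1,2,\dots$, with two qubits per site. The Jordan–Wigner transformation gives four Majorana operators $\gamma_j^1,\dots,\gamma_j^4$ at each site. For a real vector $v$, write $\gamma^a(v)=\sum_jv_j\gamma_j^a$, which has norm $\|v\|$. The wire with bandwidth $\Lambda\ge1$ and frequency $\nu$ has Hamiltonian

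$$
H_{\rm wire}=\frac{i\Lambda}4\sum_{j,a}\gamma_j^a\gamma_{j+1}^a-\frac{i\nu}2\sum_j\gamma_j^2\gamma_j^3 .
$$

Its terms are Pauli strings of weight at most three. The operators

$$
\Sigma^x=-i\gamma_1^2\gamma_1^3,\qquad\Sigma^y=-i\gamma_1^3\gamma_1^1,\qquad\Sigma^z=-i\gamma_1^1\gamma_1^2
$$

equal $X\otimes X$, $Y\otimes X$, and $Z\otimes I$ on the first site. They are the Pauli operators of a qubit, which we call the *port*.

The two sums in $H_{\rm wire}$ commute, since the first acts on the site index and the second on the index $a$. In the Heisenberg picture, the first site in a port operator is thus replaced by a real unit vector $u_s$, and the indices $2$ and $3$ are rotated through the angle $\nu s$.

Suppose that all qubits of the wire have polarization $p'$. The state is Gaussian, and $\langle\gamma^a(v)\gamma^b(v')\rangle$ is a multiple of $\langle v,v'\rangle$ that depends only on $a$ and $b$. Therefore even operators built from mutually orthogonal subspaces commute and are independent. Moreover,

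$$
\langle\Sigma^z(s)\rangle=p'\cos\nu s,\qquad\langle\Sigma^y(s)\rangle=-p'\sin\nu s. \tag{C1}
$$

The first site is cyclic for the hopping matrix. After rescaling by $\Lambda$, its spectral density is $\varrho(E)=\frac2\pi\sqrt{1-E^2}$. Hence the real one-particle space is isometric to

$$
\{v\in L^2[-1,1]:v(-E)=\overline{v(E)}\},\qquad\text{with}\quad u_s(E)=\sqrt{\varrho(E)}\,e^{i\Lambda sE}.
$$

The vectors $b_k(E)=e^{i\pi kE}/\sqrt2$, for $k\in\mathbb Z$, form an orthonormal basis. The standard Bessel estimate $\int_{-1}^1(1-E^2)^ae^{izE}dE=O((1+|z|)^{-1-a})$, for $a=1/2$ and $a=1/4$, gives

$$
|\langle u_s,u_{s'}\rangle|\le C(1+\Lambda|s-s'|)^{-3/2},\qquad
|\langle b_k,u_s\rangle|\le C(1+|\Lambda s-\pi k|)^{-5/4}. \tag{C2}
$$

For an interval $I$ of length at most one, let $P_I$ project onto the vectors $b_k$ with $\pi k/\Lambda\in I$. There are at most $\Lambda+1$ of them, so that

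$$
\|P_Iu_s\|\le\min\bigl\{1,\;C\Lambda^{-3/4}\operatorname{dist}(s,I)^{-5/4}\bigr\}. \tag{C3}
$$

### 2. The Hamiltonian

Number the layers of the circuit by $y=0,\dots,d'-1$. The processor has qubits $q_{x,y}$ and $q'_{x,y}$, where $x$ runs over the grid and $0\le y\le d'$. In every period, the intended pulse sequence performs three strokes, each on all rows in parallel:

1. Apply layer $y$ to the qubits $q_{x,y}$.
2. Swap $q_{x,y}$ with $q'_{x,y}$.
3. Swap $q'_{x,y}$ with $q_{x,y+1}$.

The data are in row $y$ at time $y$. Everything else is regarded as the environment.

Attach to each $q_{x,y}$ a set of $r$ *reservoirs*. These are wires with frequency zero, polarization $p$, and bandwidth $\Lambda_0\ge2$. A reset is implemented by applying the circuit of Lemma 4 to their ports, and then swapping the first port with $q_{x,y}$.

Decompose all strokes into one- and two-qubit Pauli rotations, counting ports as qubits. Compress them into the first $\Lambda_0^{-2}$ of each period. The intended Hamiltonian then has the form

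$$
\sum_Of_O(s)\,O,
$$

where $O$ runs over a spatially periodic family of local Pauli products. Each $f_O$ is a 1-periodic step function from a finite set, and $\int_0^1|f_O|$ is bounded independently of $\Lambda_0$. Approximate each $f_O$ in $L^1[0,1]$ by a real trigonometric polynomial $f_O^M$ of degree $M$.

For each $O$ and each of the $2M+1$ trigonometric monomials, add a *drive wire* $\alpha$ with the corresponding frequency, bandwidth $\Lambda$, and polarization $p_\alpha$. Write $O_\alpha=O$, and add the static coupling $g_\alpha\Sigma_\alpha O_\alpha$. Here $\Sigma_\alpha$ is the port operator $\Sigma^z$ for a cosine and $-\Sigma^y$ for a sine. By (C1), we obtain the desired mean by setting $g_\alpha p_\alpha$ equal to the Fourier coefficient.

For form (a), take $p_\alpha=p$ and adjust $g_\alpha$. For form (b), take all $g_\alpha$ equal to one sufficiently large constant and adjust $p_\alpha\in[-p,p]$. In the latter case, the Hamiltonian does not depend on the circuit.

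The full Hamiltonian is the sum of the wire Hamiltonians and these couplings, which have weight at most six. Each processor cell has boundedly many wires. Running them along one further direction gives a finite-range Hamiltonian in $D+2$ dimensions.

In the interaction picture of all the wires, the Hamiltonian is

$$
H(s)=\sum_Of_O^M(s)\,O(s)+\sum_\alpha g_\alpha\bigl(\Sigma_\alpha(s)-\mu_\alpha(s)\bigr)O_\alpha(s),\qquad \mu_\alpha(s)=\langle\Sigma_\alpha(s)\rangle. \tag{C4}
$$

The operator $O(s)$ depends on time only if it contains reservoir ports.

### 3. Separating the errors

We introduce two further integers $R$ and $J$. The parameters are chosen in the order

$$
r,\quad\Lambda_0,\quad M,\quad R,\quad J,\quad\Lambda .
$$

In an estimate involving one of them, the implied constant may depend on the earlier ones. It never depends on the later ones or on the size of the circuit.

Divide the real line into *slots* $I_j=[j/J,(j+1)/J)$. The range of $P_{I_j}$ in the drive wire $\alpha$ is the *packet* $(\alpha,j)$. For a location $\ell$ in layer $y$, we use the following terms.

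- Its *period* is $[y,y+1)$, and its *window* is $[\max\{0,y-R\},y+1)$.
- The set $Q_\ell$ consists of $q_{x,y}$, $q'_{x,y}$, and $q_{x,y+1}$, for $x$ in the support of $\ell$.
- If $\ell$ is a reset, its *fresh modes* are the vectors $u_y$ in its reservoirs. The port operators at time $y$ define its *fresh qubits*, which are independent and have polarization $p$.
- A packet $(\alpha,j)$ *belongs to* $\ell$ if $I_j$ lies in its window and $O_\alpha$ acts on $Q_\ell$ or on a reservoir of $\ell$.

A Hamiltonian term at a time $s<y+1$ *touches* $\ell$ if it involves a packet or a fresh mode of $\ell$, or if $s\ge y$ and it acts on $Q_\ell$. The *weight* of a family of terms $E(s)$ is

$$
\sup_\ell\int\sum_{E(s)\text{ touches }\ell}\|E(s)\|\,ds .
$$

For a reservoir of a reset in layer $y$, obtain $\Sigma^\perp(s)$ from $\Sigma(s)$ by projecting $u_s$ orthogonally to $u_y$. It does not involve the fresh mode, and

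$$
\|\Sigma(s)-\Sigma^\perp(s)\|\le2|\langle u_y,u_s\rangle|. \tag{C5}
$$

Define $O^\perp(s)$ by making this replacement in $O(s)$.

We now split Hermitian *error terms* off (C4). Whenever we replace a term, the difference is declared an error term.

**Step 1: the mean field.** Write $f_O^M=f_O+(f_O^M-f_O)$. Suppose that $O$ contains ports of a reset in layer $y$. In $f_O(s)O(s)$, replace $O(s)$ by $O^\perp(s)$ for $s<y$, and by $O(y)$ during the period of the reset.

The earlier pulses occur at least half a period before $y$, so that (C2) and (C5) bound the weight of the first replacement by $O(\Lambda_0^{-3/2})$. The second has weight $O(\Lambda_0^{-1})$, since $\|u_s-u_y\|\le\Lambda_0|s-y|$ and the pulses end by time $y+\Lambda_0^{-2}$. Denote the sum of all the resulting pulse terms by $H_{\rm id}(s)$.

Every term $(f_O^M-f_O)(s)O(s)$ is an error term. If it contains ports of a reset and $s<y$, split it into its $O^\perp$ part and the remainder. The former touches a location only during the period of that location. The latter is summable over periods, by (C2) and (C5). The total weight is $O(\max_O\|f_O^M-f_O\|_{L^1})$, which tends to zero as $M\to\infty$.

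**Step 2: the remote past.** In the second sum of (C4), replace $O_\alpha(s)$ by $O_\alpha^\perp(s)$ whenever it contains ports of a reset in layer $y$ and $s<y-R$. By (C2) and (C5), the weight is $O(R^{-1/2})$. From now on, $O_\alpha(s)$ denotes the modified operator.

**Step 3: leakage between packets.** Insert $u_s=\sum_jP_{I_j}u_s$ into both Majorana factors of $\Sigma_\alpha(s)$. This gives Hermitian terms of norm at most $\|P_{I_{j'}}u_s\|\,\|P_{I_{j''}}u_s\|$. For $s\in I_j$, keep the term with $j'=j''=j$ and call it $\widetilde\Sigma_\alpha(s)$. Each of the other terms, multiplied by $g_\alpha O_\alpha(s)$, is an error term.

For large $\Lambda$, (C3) gives $\sum_j\|P_{I_j}u_s\|\le4$, as well as

$$
\int_{\mathbb R\setminus I_j}\|P_{I_j}u_s\|\,ds+\int_{I_j}\sum_{j'\ne j}\|P_{I_{j'}}u_s\|\,ds=O(\Lambda^{-3/5}). \tag{C6}
$$

A leakage term touches $\ell$ only if it occurs near $\ell$ during its window, or if it involves one of its packets. The number of relevant slots and packets is independent of $\Lambda$. Hence the weight is $O(\Lambda^{-3/5})$.

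**Step 4: averaging within a slot.** Define

$$
\xi_{\alpha j}=J\int_{I_j}\bigl(\widetilde\Sigma_\alpha(s)-\mu_\alpha(s)\bigr)\,ds .
$$

This is an even operator on the packet $(\alpha,j)$. Hence the operators $\xi_{\alpha j}$ commute and are independent in the initial state.

We remove the oscillating remainder by a local change of frame, as in the first step of a high-frequency expansion. For $s\in I_j$, set

$$
A_O(s)=\sum_{\alpha:\,O_\alpha=O}g_\alpha\left(\int_{j/J}^s\bigl(\widetilde\Sigma_\alpha(s')-\mu_\alpha(s')-\xi_{\alpha j}\bigr)\,ds'\right)O_\alpha(s).
$$

This operator is Hermitian, has norm $O(1/J)$, and vanishes at both ends of the slot. Its derivative is

$$
\dot A_O=\sum_{\alpha:\,O_\alpha=O}g_\alpha\bigl(\widetilde\Sigma_\alpha-\mu_\alpha-\xi_{\alpha j}\bigr)O_\alpha+O(1/J).
$$

Color the operators $O$ so that two of the same color share no processor qubit or reservoir. The number of colors is independent of $\Lambda_0$, $M$, $R$, $J$, and $\Lambda$. Let $V(s)$ be the product of the unitaries $e^{-iA_O(s)}$, ordered by color. It is a circuit of bounded depth and equals the identity at integer times.

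In the new frame, the Hamiltonian is $V^\dagger HV-iV^\dagger\dot V$. For every term $T$ obtained so far, including the error terms, write

$$
V^\dagger TV=T+(V^\dagger TV-T).
$$

The difference has bounded spatial diameter and norm $O(\|T\|/J)$. Similarly, $-iV^\dagger\dot V$ equals $-\sum_O\dot A_O$ plus one term of bounded diameter and norm $O(1/J)$ for each $O$. Here, and below, diameter refers to the processor directions.

Declare all these $O(1/J)$ remainders to be error terms. Such a remainder can touch $\ell$ only if the term it came from does, or if it acts near $\ell$ during its window. Their weight is therefore $O(1/J)$. What is left of the fluctuations in slot $I_j$ is $\sum_\alpha g_\alpha\xi_{\alpha j}O_\alpha(s)$.

**Step 5: typical packets.** Let $\Pi_{\alpha j}$ be the spectral projector onto $|\xi_{\alpha j}|\le1/J$. The terms $g_\alpha\xi_{\alpha j}\Pi_{\alpha j}O_\alpha(s)$ are error terms of weight $O(1/J)$. We retain

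$$
H_{\rm atyp}(s)=\sum_\alpha g_\alpha\xi_{\alpha j}(I-\Pi_{\alpha j})O_\alpha(s),\qquad s\in I_j .
$$

These terms are not small in norm, but atypical packets are rare. Indeed, Wick's theorem bounds the covariance of $\Sigma_\alpha(s)$ and $\Sigma_\alpha(s')$ by $C\langle u_s,u_{s'}\rangle^2$. Also, (C6) shows that $\int_{I_j}\|\widetilde\Sigma_\alpha-\Sigma_\alpha\|\to0$ as $\Lambda\to\infty$. Let $\Omega$ purify the entire initial state. By (C2) and Chebyshev's inequality,

$$
\|(I-\Pi_{\alpha j})\Omega\|\le J\|\xi_{\alpha j}\Omega\|\longrightarrow0\qquad(\Lambda\to\infty), \tag{C7}
$$

uniformly in $\alpha$ and $j$.

In summary, the Hamiltonian in the new frame is

$$
H_{\rm id}(s)+H_{\rm atyp}(s)+\sum E(s).
$$

Every term is even in each wire. Different locations occupy different places in the processor, and each error term has bounded diameter. Hence each error term touches at most $c$ locations, where $c$ is independent of $\Lambda_0$, $M$, $R$, $J$, and $\Lambda$. Choosing these five parameters successively, we make the total weight of the error terms at most

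$$
\eta'=\bigl(\eta/(2e)\bigr)^c. \tag{C8}
$$

### 4. Fault paths

Let $\Pi_\ell$ be the product of the projectors $\Pi_{\alpha j}$ over the packets of $\ell$. For a reset, include also the projector onto those values of the fresh qubits on which the circuit of Lemma 4 succeeds.

The projectors $\Pi_\ell$ commute. Each shares wires with fewer than $c_0$ others, where $c_0$ depends only on $D$ and the range of the gates. By Lemma 4 and (C7), we can choose $r$ at the start and $\Lambda$ at the end so that

$$
\|(I-\Pi_\ell)\Omega\|\le(\eta/2)^{c_0}.
$$

Every set $\mathcal S$ of locations contains at least $|\mathcal S|/c_0$ locations whose projectors act on disjoint wires. Independence therefore gives

$$
\Bigl\|\prod_{\ell\in\mathcal S}(I-\Pi_\ell)\,\Omega\Bigr\|\le(\eta/2)^{|\mathcal S|}. \tag{C9}
$$

Insert $\prod_\ell[\Pi_\ell+(I-\Pi_\ell)]$ in front of $\Omega$, and expand the propagator in a Dyson series in the error terms, around $H_{\rm id}+H_{\rm atyp}$. The series converges absolutely. In a term of this expansion, call $\ell$ *faulty* if the factor $I-\Pi_\ell$ was chosen or some inserted error term touches $\ell$. Let $\Psi_F$ be the sum of the terms whose set of faulty locations is $F$. We verify the two conditions of Definition 6.

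*A location that is not faulty is performed exactly.* Let $\ell$ be such a location, in layer $y$. Up to time $y+1$, its packet projectors commute with $H_{\rm id}$, with $H_{\rm atyp}$, and with every inserted error term. The state thus remains in their ranges, so that the terms of $H_{\rm atyp}$ associated with its packets vanish.

No remaining term involves a fresh mode of $\ell$ before time $y$. Consequently, if $\ell$ is a reset, its fresh qubits still lie in the subspace on which cooling succeeds.

During the period of $\ell$, only $H_{\rm id}$ acts on $Q_\ell$ and on its fresh qubits. The first stroke applies the intended gate, or replaces the data qubit by exactly $|0\rangle$. The next two strokes move the result to the following row. All other operations in this period act on the environment or on the data of other locations. This proves the first condition.

*Faults are local.* We use the counting argument of Aharonov, Kitaev, and Preskill [25]. Let $\mathcal U_{\mathcal S}$ be the sum of the Dyson terms that touch every location in $\mathcal S$.

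Resum the error terms that do not touch $\mathcal S$ into the unperturbed propagator. This propagator remains unitary, because the error terms are Hermitian. The other error terms have integrated norm at most $\eta'|\mathcal S|$, and at least $|\mathcal S|/c$ of them must be inserted. By (C8),

$$
\|\mathcal U_{\mathcal S}\|\le\sum_{k\ge|\mathcal S|/c}\frac{(\eta'|\mathcal S|)^k}{k!}\le\bigl(e\,\eta'^{1/c}\bigr)^{|\mathcal S|}=(\eta/2)^{|\mathcal S|}. \tag{C10}
$$

Sorting the terms according to the subset $\mathcal S'\subseteq\mathcal S$ on which $I-\Pi_\ell$ was chosen, we obtain

$$
\sum_{F\supseteq\mathcal S}\Psi_F=\sum_{\mathcal S'\subseteq\mathcal S}\mathcal U_{\mathcal S\setminus\mathcal S'}\prod_{\ell\in\mathcal S\setminus\mathcal S'}\Pi_\ell\prod_{\ell\in\mathcal S'}(I-\Pi_\ell)\,\Omega .
$$

By (C9) and (C10), its norm is at most $2^{|\mathcal S|}(\eta/2)^{|\mathcal S|}=\eta^{|\mathcal S|}$. This proves the second condition.

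At the final time $d'$, the change of frame is trivial, and leaving the interaction picture acts only on the environment. This concludes the proof of Proposition 8. ∎

### 5. Cutting the wires

Suppose that a wire of bandwidth $\Lambda$ is cut after $L$ sites. The powers of order less than $L$ of the original and truncated hopping matrices agree on the first site. Hence $u_s$ changes by at most

$$
2\sum_{k\ge L}\frac{(\Lambda s)^k}{k!}\le2^{1-L}e^{2\Lambda s}.
$$

The interaction-picture Hamiltonian depends on the hopping only through the vectors $u_s$, and it has $O(n'd')$ bounded terms. By Duhamel's formula, its propagator up to time $d'$ changes by at most $n'd'^2\,2^{-L}e^{O(d')}$ in norm. Therefore $L=O(d'+\log(n'd'/\varepsilon))$ changes the state of the processor by at most $\varepsilon/2$, as used in the proof of Theorem 5.
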